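# Two moments suffice: Gaussian posterior sampling for reinforcement learning with function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling for reinforcement learning (PSRL) in linear mixture MDPs when the posterior is replaced by a Gaussian. For every log-concave prior, an agent that samples from a Gaussian with the posterior mean and a polylogarithmic multiple of the posterior covariance attains the minimax Bayesian regret $\widetilde{\mathcal O}(dH\sqrt T)$. Here $d$ is the feature dimension, $H$ the horizon and $T$ the number of interactions. The bound has a prior-dependent form, allows correlated stages, and holds although the Gaussian can be nearly singular to the posterior. An error of $b$ posterior standard deviations in the center multiplies the regret by $1+b$, which is tight up to logarithms. The Laplace approximation and the value-targeted Kalman filter can suffer $\widetilde\Omega(d^{3/2}\sqrt T)$ regret under every variance inflation, and so can exact moment matching without log-concavity.

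## 1 Introduction

PSRL draws a model from the posterior and acts optimally for it during one episode (Strens, 2000; Osband et al., 2013). With function approximation the posterior rarely has a closed form, so it is commonly replaced by a Gaussian (Chapelle and Li, 2011; Osband et al., 2019). The usual Bayesian analysis then fails at its first step, which needs the sampled and true models to have the same law.

**Motivation.** Li and Luo (2024) bound the regret of PSRL in linear mixture MDPs by tracking the posterior covariance alone. They suggest that such tools might apply to Gaussian approximations of non-Gaussian environments, and to samplers that do not follow the posterior. Their algorithm, however, still needs the whole posterior. The standard analysis of Gaussian samplers instead inflates the noise by $\sqrt d$ and loses that factor in regret.

**Important Question.**

> *Can an agent explore at the optimal rate by sampling from a Gaussian summary of a non-Gaussian posterior, and what must that summary get right?*

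### 1.1 Key Contributions

- **Minimax regret from two moments.** For every log-concave prior, Gaussian sampling with a guarded planning step has regret $\widetilde{\mathcal O}(dH\sqrt T)$ for all $T$, and satisfies a prior-dependent bound (Theorem 1). With independent stages, ordinary value iteration on the sample gives the same leading term (Theorem 2).
- **The price of approximation.** The covariance is needed only up to a constant factor. A center error of $b$ standard deviations costs a factor $\widetilde\Theta(1+b)$ (Theorems 2 and 3).
- **Matching failures.** The Laplace and Kalman approximations lose a factor $\widetilde\Omega(\sqrt d)$ however their variance is scaled. Log-concavity cannot be dropped (Theorem 3).

### 1.2 Preview of Technical Novelty

*Convex order in place of equal laws.* The likelihood of a linear mixture MDP is a product of linear functions, so log-concavity is preserved by every update. A covariance estimate from convex geometry then shows that a slightly inflated Gaussian nearly dominates the posterior on all convex Lipschitz functions.

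*Linearization of trajectories.* The optimal value is not convex in the model, and a Gaussian sample need not define a transition kernel. We linearize a stopped likelihood ratio of whole trajectories. This produces a convex function lying above the true optimal value and below the imagined one. It also gives the optimal dependence on $H$.

*Stability within an episode.* Anti-concentration of log-concave laws converts uncertainty at the start of an episode into information gained during it, even when stages are correlated.

### 1.3 Related Works

**Linear function approximation.** Ayoub et al. (2020) developed value-targeted regression for linear mixture MDPs. Zhou et al. (2021) established the minimax rate $\widetilde\Theta(dH\sqrt T)$ using optimism.

**Randomized exploration.** Inflated Gaussian sampling around a ridge estimate has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ in linear bandits (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). The reinforcement learning analogues of Zanette et al. (2020) and Ishfaq et al. (2021) pay at least this power of $d$. Hamidi and Bayati (2020) showed that a biased center can defeat the uninflated sampler, an idea our lower bounds also use. For linear bandits, the optimal dimension dependence is known on smooth, strongly convex action sets (Abeille et al., 2025), and on compact action sets through new randomized algorithms (Gopalan, 2026).

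**Bayesian regret analysis.** Goo and Hong (2026) prove that *exact* PSRL has the minimax leading term under arbitrary priors. Constant inference error can cause linear regret (Phan et al., 2019), and Jorge et al. (2024) control approximate PSRL when its divergence from the posterior vanishes. Closest to our approach is the stochastic optimism of Osband et al. (2019), who dominate Dirichlet posteriors by Gaussians in tabular MDPs. Liu et al. (2022) apply that idea to Bernoulli bandits. Our Gaussian comparison adapts an argument of Eldan and Lehec (2014), and we sum regret through information as in Russo and Van Roy (2016).

## 2 Preliminaries

**Finite horizon MDP.** The state and action spaces $\mathcal S,\mathcal A$ are finite, of arbitrary size. Write $x=(h,s,a)$ for $0\le h<H$. The initial distribution and the rewards $R(x)\in[0,1]$ are known. An episode reveals $x_0,\dots,x_{H-1},s_H$ and has return $G=\sum_hR(x_h)$. There are $L$ episodes, and $T=HL$.

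**Observations and randomness.** The history $\mathcal H_\ell$ contains all trajectories and algorithmic randomness before episode $\ell$. The available actions may change between episodes as a function of $\mathcal H_\ell$. A policy is deterministic, Markov, and uses available actions.

**Linear mixture MDPs.** For known features $\phi(s'|x)\in\mathbb R^d$ and $\Theta=(\theta_0,\dots,\theta_{H-1})$, put
$$P_\Theta(s'|x)=\langle\theta_h,\phi(s'|x)\rangle=\langle\Theta,\psi(s'|x)\rangle,$$
where $\psi\in\mathbb R^{dH}$ places $\phi$ in block $h$. We call $\Theta$ *proper* if $P_\Theta$ is a transition kernel. In that case $V^\pi(\Theta)$ is the expected return of $\pi$, and $V^*(\Theta)$ is its maximum over the current episode's policies.

**Bayesian RL and regret.** The true parameter $\Theta^*$ is drawn from a prior on proper parameters, and
$$\mathfrak{BR}(L)=\sum_{\ell=1}^L\mathbb E\big[V^*(\Theta^*)-V^{\pi_\ell}(\Theta^*)\big].$$
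The posterior given $\mathcal H_\ell$ is $\nu_\ell$, with mean $m_\ell$ and covariance $\Gamma_\ell$. The letters $c,C$ denote positive universal constants, and $\widetilde{\mathcal O}$ hides powers of $\log(dT)$.

**Gaussian PSRL.** The agent is given $\mathcal H_\ell$-measurable approximations $(\mu_\ell,\Sigma_\ell)$ of $(m_\ell,\Gamma_\ell)$. Let $P^+_\vartheta(\cdot|x)$ be the positive part of $P_\vartheta(\cdot|x)$, normalized to sum to one. With $0/0=0$, define
$$\alpha(x)=\lambda\sum_{s'}\frac{\|\psi(s'|x)\|_{\Sigma_\ell}^2}{|\langle\mu_\ell,\psi(s'|x)\rangle|+\|\psi(s'|x)\|_{\Sigma_\ell}}.$$

> **Algorithm 1: G-PSRL (episode $\ell$)**
>
> 1. Sample $\vartheta\sim\mathcal N(\mu_\ell,\kappa^2\Sigma_\ell)$.
> 2. From $\hat V_H=0$, compute $\hat V_h(s)=\max_a\hat Q(h,s,a)$ with one of two backups:
>    - *plain:* $\hat Q(x)=R(x)+P_\vartheta\hat V_{h+1}(x)$;
>    - *guarded:* $\hat Q(x)=e^{-\alpha(x)}\big(R(x)+P^+_\vartheta\hat V_{h+1}(x)\big)+(1-e^{-\alpha(x)})\,17H$.
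> 3. Play the greedy policy $\pi_\vartheta$.

The plain version is PSRL with only the sampling step changed. The guarded version plans in a proper MDP where, at $x$, the episode ends with prize $17H$ with probability $1-e^{-\alpha(x)}$. This is a soft form of the optimistic defaults of Brafman and Tennenholtz (2002) and Zanette et al. (2020). It offsets second-order errors only.

## 3 Bayesian regret bounds for G-PSRL

**Assumption 1.** The prior has compact support and a log-concave density on the affine hull of its support. This hull has dimension $k$, where $1\le k\le dH$.

Examples are the uniform law on a compact convex set of proper parameters, a Gaussian conditioned on such a set, and Dirichlet mixture weights with parameters at least one. A time-homogeneous model has $k\le d$.

**Fact 1.** Each $\nu_\ell$ is log-concave with the same affine hull, since its density is the prior density times nonnegative affine factors. We also use these standard properties (Lovász and Vempala, 2007).

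- Linear images of log-concave laws are log-concave.
- A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$.
- An isotropic log-concave $X\in\mathbb R^n$ satisfies $\mathbb P(|X|>t\sqrt n)\le e^{1-t}$.

Inverse covariances are always taken on their range.

**Assumption 2.** For known $b\ge0$ and $\gamma\ge1$, each $\mu_\ell$ lies in the affine hull, and
$$\|\mu_\ell-m_\ell\|_{\Gamma_\ell^{-1}}\le b,\qquad \Gamma_\ell\preceq\Sigma_\ell\preceq\gamma^2\Gamma_\ell .$$

Exact moment matching is $b=0$, $\gamma=1$. For a sufficiently large universal $C_0$, set
$$\iota=\log(4dT),\qquad \kappa=C_0\big(\log(2dH)+(1+b)\sqrt\iota\big),\qquad D=\min\{\sqrt d,\ \log(2|\mathcal S||\mathcal A|)\},$$
$$\beta=10\kappa\gamma\iota D,\qquad \lambda=25\beta^2(1+2b+2\gamma),\qquad \omega=(1+2b+2\gamma)(1+b)\gamma^2 .$$
Let $J=1+I(\Theta^*;\mathcal H_{L+1})$, where $I$ is mutual information.

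**Theorem 1 (Two moments suffice).** *Under Assumptions 1 and 2, guarded G-PSRL satisfies*
$$\mathfrak{BR}(L)\le CH\big(\beta\sqrt{LJ}+\omega\beta^2J\big),\qquad J\le 2+k\log(T+1).$$
*If $\|\sum_{s'}\phi(s'|x)V(s')\|_2\le1$ for all $x$ and all $V:\mathcal S\to[0,1]$, then also*
$$J\le3+26\log\det(\mathbf I+LT\,\Gamma_1).$$

**Remark 1 (Prior-free bound).** Let $b,\gamma=\mathcal O(1)$. Since $\mathfrak{BR}(L)\le HL$ and $\min\{L,\beta^2J\}\le\beta\sqrt{LJ}$, the second term can be absorbed. For every $L$,
$$\mathfrak{BR}(L)=\widetilde{\mathcal O}\big(DH\sqrt{kL}\big)\le\widetilde{\mathcal O}\big(dH\sqrt T\big).$$
No algorithm improves this by more than logarithms over the class of log-concave priors (Proposition 1, Appendix D). Time-homogeneous models have regret $\widetilde{\mathcal O}(dH\sqrt L)$. If $|\mathcal S||\mathcal A|$ is polynomial in $dT$, the regret is $\widetilde{\mathcal O}(H\sqrt{dT})$.

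**Theorem 2 (No guard).** *Suppose in addition that the stages are independent under the prior and that $\Sigma_\ell$ is block diagonal. Take $D=\sqrt d$ in the definition of $\beta$. Then plain G-PSRL satisfies*
$$\mathfrak{BR}(L)\le CH\beta\sqrt{LJ}+(CH\beta)^HJ,$$
*with the same bounds on $J$.*

The additive term is polylogarithmic in $L$ but exponential in $H$. For $H=2$ and $\gamma=\mathcal O(1)$ it is absorbed as in Remark 1, giving $\widetilde{\mathcal O}((1+b)d\sqrt L)$.

We compare moment matching with two common alternatives.

- The *Laplace approximation* uses the posterior mode and the inverse Hessian there of the negative log-density, extended by continuity if the mode is on the boundary.
- The *value-targeted Kalman filter* starts at the prior moments. It applies the Gaussian update to the response $\hat V_{h+1}(s_{h+1})$ with regressor $\sum_{s'}\phi(s'|x_h)\hat V_{h+1}(s')$, using the correct posterior expectation of the noise variance. Its covariance recursion is the upper bound in Theorem 2 of Li and Luo (2024).

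**Theorem 3 (What cannot be relaxed).** *Let $H=2$, $d\ge C$ and $d^3\le L\le e^{cd}$. Run plain G-PSRL with arbitrary inflations $\kappa_\ell>0$, possibly randomized and history-dependent. In each case below there is an instance, independent of the inflations, with the stated regret.*

| | Gaussian summary | Prior | Lower bound on $\mathfrak{BR}(L)$ |
|---|---|---|---|
| (a) | exact covariance and a center with error $b\in[C\sqrt{\log L},\sqrt d]$ | log-concave | $c\,b\,d\sqrt{L/\log L}$ |
| (b) | Laplace | log-concave | $c\,d^{3/2}\sqrt{L/\log L}$ |
| (c) | Kalman | log-concave | $c\,d^{3/2}\sqrt{L/\log L}$ |
| (d) | exact moments | not log-concave | $c\,d^{3/2}\sqrt{L/\log L}$ |

*The action set is fixed except in (c).*

**Comparison with Li and Luo (2024).** For exact PSRL with independent stages they obtain $\big(2dH^3L\sum_h\log\det(\mathbf I+L\Gamma_{1,h})\big)^{1/2}$. The determinant in Theorem 1 is at most the product of the determinants of its diagonal blocks. Thus, for log-concave priors, Theorem 1 saves a factor $\sqrt H$, up to logarithms and the replacement of $L$ by $LT$ inside the determinant. It also reaches the rate that Goo and Hong (2026) prove for exact sampling. To our knowledge, it is the first minimax guarantee for a Gaussian posterior approximation in linear mixture MDPs.

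## 4 A convex-order perspective of model sampling

Fix an episode and its history, and drop the index $\ell$. Put $\delta=e^{-3\iota}$ and $\|\cdot\|=\|\cdot\|_{\Gamma^{-1}}$, and write
$$\mathsf N_m=\mathcal N(m,\kappa^2\Sigma),\qquad \mathsf N_\mu=\mathcal N(\mu,\kappa^2\Sigma).$$
Let $\bar P=P_m$ be the mean kernel. Let $\sigma(s'|x)=\|\psi(s'|x)\|_\Gamma$ be the posterior standard deviation of a transition probability. Define the *local uncertainty*
$$\chi(x)=\sum_{s'}\frac{\sigma(s'|x)^2}{\bar P(s'|x)}.$$

A nonnegative variable with density at most $1/\sigma$ has mean at least $\sigma/2$, so $\sigma\le2\bar P$. By Assumption 2, each denominator in $\alpha(x)$ therefore lies between $\bar P/(1+b)$ and $(1+2b+2\gamma)\bar P$. Each numerator lies between $\sigma^2$ and $\gamma^2\sigma^2$. Hence
$$25\beta^2\chi(x)\le\alpha(x)\le25\,\omega\beta^2\chi(x).\tag{1}$$

Let $K$ be the set of $\vartheta$ in the affine hull with $|P_\vartheta-\bar P|\le\beta\sigma$ at every $(x,s')$. Then
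$$\nu(K)\ge1-\delta,\qquad \mathsf N_m(K)\ge1-\delta.\tag{2}$$
If $D=\sqrt d$, this follows from Fact 1 with $t=5\iota$, applied to each of the $H$ whitened blocks. Otherwise apply Fact 1 to each of the $H|\mathcal S|^2|\mathcal A|$ transition probabilities. In both cases, standard deviations under $\mathsf N_m$ are at most $\kappa\gamma\sigma$.

### 4.1 Gaussian domination

**Lemma 1.** *Let $X\in\mathbb R^n$ be isotropic, log-concave and compactly supported, and let $\kappa\ge C(\log(2n)+\sqrt{\log(1/\delta)})$. There is a coupling of $X$ with $g\sim\mathcal N(0,\mathbf I)$ such that*
$$\mathbb E\,\big|\,\mathbb E[\kappa g\mid X]-X\,\big|\le\delta .$$

By Jensen's inequality, every convex $1$-Lipschitz $f$ satisfies $\mathbb Ef(X)\le\mathbb Ef(\kappa g)+\delta$. Adding independent centered noise only increases the right side. So every convex $F$ that is $H$-Lipschitz for $\|\cdot\|$ satisfies
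$$\mathbb E_\nu F\le\mathbb E_{\mathsf N_m}F+H\delta.\tag{3}$$

**Lemma 2 (Change of center).** *For every $f$ with values in $[0,1]$, we have $\mathbb E_{\mathsf N_\mu}f\le e\,\mathbb E_{\mathsf N_m}f+\delta$. The same holds with the two laws exchanged.*

### 4.2 Linearization of trajectories

Fix a policy $\pi$. Let $\bar{\mathbb E}$ and $\mathbb E^+$ denote expectations over its trajectories under $\bar P$ and $P_\vartheta^+$. Put $\bar V^\pi=\bar{\mathbb E}G$. Let $\tau$ be the first $h$ with $\sum_{j\le h}\alpha(x_j)>1$, and let $\tau=H$ if there is none. Define
$$z_h=\frac{P_\vartheta(s_{h+1}|x_h)}{\bar P(s_{h+1}|x_h)}-1,\qquad \Lambda^\pi(\vartheta)=\bar{\mathbb E}\Big[G\Big(1+\sum_{h<\tau}z_h\Big)\Big],$$
$$B=1\wedge\sum_{h<H}\alpha(x_h),\qquad U(\pi)=\bar{\mathbb E}B,\qquad q(\pi)=\beta^2\,\bar{\mathbb E}\sum_{h<\tau}\chi(x_h).$$
Since $\tau$ does not depend on $\vartheta$, the function $\Lambda^\pi$ is affine. By (1), $25q\le U\le1$.

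**Lemma 3 (Linearization).** *The function $\Lambda^\pi$ is $H$-Lipschitz for $\|\cdot\|$. For $\vartheta\in K$:*

1. *If $f\in[0,1]$ depends only on the trajectory up to stage $\tau$ and $\bar{\mathbb E}f\ge25q$, then $\frac12\bar{\mathbb E}f\le\mathbb E^+f\le\frac32\bar{\mathbb E}f$.*
2. *$|\mathbb E^+G-\Lambda^\pi(\vartheta)|\le2HU(\pi)$.*
3. *$|\Lambda^\pi(\vartheta)-\bar V^\pi|\le H\sqrt{q(\pi)}$.*

### 4.3 From uncertainty to information

Let $I(\pi)$ be the mutual information between $\Theta\sim\nu$ and one trajectory of $\pi$ under $P_\Theta$.

**Lemma 4.** *Every policy satisfies $q(\pi)\le C\beta^2I(\pi)$ and $U(\pi)\le C\omega\beta^2I(\pi)$. If the stages are independent, then also $\bar{\mathbb E}\sum_{h<H}\chi(x_h)\le CI(\pi)$.*

The policy $\pi_\ell$ is independent of $\Theta^*$ given $\mathcal H_\ell$. The chain rule and Cauchy–Schwarz therefore give
$$\sum_\ell\mathbb E\,I_\ell(\pi_\ell)\le J,\qquad\sum_\ell\mathbb E\sqrt{I_\ell(\pi_\ell)}\le\sqrt{LJ}.\tag{4}$$

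Appendices A and B prove Theorems 1 and 2. Appendix C proves the lemmas, and Appendix D the lower bounds.

## 5 Discussions

- For log-concave priors, the extra $\sqrt d$ in Gaussian exploration is not caused by the shape of the noise. It disappears when the moments are matched, and a misplaced center alone brings it back.
- The posterior mean and covariance minimize expected Gaussian log-loss. They are therefore the target of a model with a Gaussian output that is trained on tasks simulated from the prior. Assumption 2 says how accurate such a model should be.
- The guarantees are Bayesian, and the moments must be supplied. We do not claim that they are cheaper to compute than a posterior sample. A cheap recursion with $b=\widetilde{\mathcal O}(1)$ remains open.

## A Proof of Theorem 1

Let $\Delta(\pi)=\mathbb E_\nu[V^*(\Theta)-V^\pi(\Theta)]\in[0,H]$ be the conditional regret of $\pi$.

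### A.1 A convex function between the true and imagined values

Let $\vartheta\in K$, and let $\hat V^\pi(\vartheta)$ be the value of $\pi$ in the guarded MDP. Couple this MDP with the one that has kernel $P^+_\vartheta$ and no exits. An exit raises the return by an amount in $[16H,17H]$. Its probability is
$$\mathbb E^+\big[1-e^{-\sum_h\alpha(x_h)}\big]\in\big[\tfrac12\mathbb E^+B,\ \mathbb E^+B\big]\subseteq\big[\tfrac14U,\ \tfrac32U\big],$$
by Lemma 3(1). Lemma 3(2) now gives
$$\Lambda^\pi(\vartheta)+2HU(\pi)\le\hat V^\pi(\vartheta)\le\Lambda^\pi(\vartheta)+28HU(\pi).$$

Define the convex, $H$-Lipschitz function
$$F(\vartheta)=\max_\pi\{\Lambda^\pi(\vartheta)+2HU(\pi)\}.$$
For proper $\Theta\in K$, Lemma 3(2) gives $V^*(\Theta)\le F(\Theta)$. For any $\vartheta\in K$, optimality of $\pi_\vartheta$ in the guarded MDP and Lemma 3(3) give
$$F(\vartheta)\le\hat V^{\pi_\vartheta}(\vartheta)\le\bar V^{\pi_\vartheta}+H\sqrt{q(\pi_\vartheta)}+28HU(\pi_\vartheta).\tag{5}$$

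### A.2 Regret in one episode

Everywhere on the hull, $|F(\vartheta)|\le H(3+\|\vartheta-m\|)$. Under both $\nu$ and $\mathsf N_m$ we have $\mathbb E\|\vartheta-m\|^2\le\kappa^2\gamma^2k$. By (2) and Cauchy–Schwarz, under either law,
$$\mathbb E[|F|;K^c]\le3H\delta+H\kappa\gamma\sqrt{k\delta}\le4\kappa\gamma/L .$$
Combining this with (3) and (5),
$$\mathbb E_\nu V^*\le\mathbb E_{\mathsf N_m}\Big[\bar V^{\pi_\vartheta}+H\sqrt{q(\pi_\vartheta)}+28HU(\pi_\vartheta)\Big]+C\kappa\gamma/L .$$
For each fixed $\pi$, Lemma 3 and (2) also give
$$\mathbb E_\nu V^\pi\ge\bar V^\pi-H\sqrt{q(\pi)}-2HU(\pi)-H\delta.$$
Put $\Phi=2\sqrt q+30U\in[0,31]$. Subtracting the last two displays,
$$\mathbb E_{\mathsf N_m}\Delta(\pi_\vartheta)\le H\,\mathbb E_{\mathsf N_m}\Phi(\pi_\vartheta)+C\kappa\gamma/L .$$
Apply Lemma 2 to $\Delta/H$ and to $\Phi/31$, and then Lemma 4:
$$\mathbb E_{\mathsf N_\mu}\Delta(\pi_\vartheta)\le CH\,\mathbb E_{\mathsf N_\mu}\Big[\beta\sqrt{I(\pi_\vartheta)}+\omega\beta^2I(\pi_\vartheta)\Big]+C\kappa\gamma/L .$$
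Summing with (4) proves the regret bound, since $\kappa\gamma\le\beta$.

### A.3 Bounding cumulative information

Both bounds below hold for any algorithm.

**Dimension bound.** We adapt the shrinking argument of Blum and Kalai (1999). Let $p$ be the prior density and $\mathcal L(\Theta)$ the product of the $T$ observed transition probabilities. Then
$$J-1=\mathbb E\log\frac{\mathcal L(\Theta^*)}{\int\mathcal Lp}.$$
Restrict the integral to points $(1-\epsilon)\Theta^*+\epsilon y$ with $y$ in the support. Linearity of the kernels and log-concavity of $p$ give
$$\int\mathcal Lp\ge\epsilon^k(1-\epsilon)^T\mathcal L(\Theta^*)\,p(\Theta^*)^{1-\epsilon}\int p^\epsilon .$$
By Jensen's inequality, $\log\int p^\epsilon\ge-(1-\epsilon)\mathbb E\log p(\Theta^*)$. The terms in $p$ therefore cancel in expectation. Taking $\epsilon=1/(T+1)$ yields $J-1\le k\log(T+1)+1$.

**Prior-dependent bound.** The little Grothendieck theorem (see Pisier, 2012) states that a linear map $A$ from $\ell_\infty(\mathcal S)$ to a real Hilbert space admits a probability vector $u$ with
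$$|AV|^2\le\tfrac\pi2\|A\|_{\rm op}^2\sum_{s'}u(s')V(s')^2\quad\text{for all }V.$$
The map $V\mapsto\sum_{s'}\phi(s'|x)V(s')$ has norm at most $2$. By duality, there is a probability vector $u_x$ with
$$\sum_{s'}\frac{\langle v,\phi(s'|x)\rangle^2}{u_x(s')}\le2\pi|v|^2\quad\text{for all }v\in\mathbb R^d .$$

Let $Y=\Theta^*+g/\sqrt{LT}$ for an independent standard Gaussian $g$. The parameter $\Theta'=\mathbb E[\Theta^*|Y]$ is proper. Put $\mathcal D=\log\det(\mathbf I+LT\Gamma_1)$. The Gaussian entropy bound and comparison with the best linear estimator give
$$I(\Theta^*;Y)\le\tfrac12\mathcal D,\qquad\mathbb E|\Theta^*-\Theta'|^2\le\operatorname{tr}\big(\Gamma_1(\mathbf I+LT\Gamma_1)^{-1}\big)\le\frac{\mathcal D}{LT}.$$
For $\epsilon\le1/2$, bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(P_{\Theta^*}(\cdot|x)\,\big\|\,(1-\epsilon)P_{\Theta'}(\cdot|x)+\epsilon u_x\big)\le\frac{4\pi}{\epsilon}|\theta^*_h-\theta_h'|^2+4\epsilon .$$
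The expected sum of these divergences over the $T$ transitions bounds $I(\Theta^*;\mathcal H_{L+1}|Y)$. With $\epsilon=1/(2T)$ it is at most $8\pi\mathcal D+2$. Adding $I(\Theta^*;Y)$ gives $J\le3+26\mathcal D$. ∎

## B Proof of Theorem 2

The posterior is a product over stages. So the trajectory of a fixed policy, averaged over $\nu$, has the law given by $\bar P$. In particular $\mathbb E_\nu V^\pi=\bar V^\pi$.

Let $\vartheta\sim\mathsf N_m$ and $r=\max_h\|\vartheta_h-m_h\|_{\Gamma_h^{-1}}$, where $\Gamma_h$ is the $h$th diagonal block. As in (2), $\mathbb P(r>\beta)\le\delta$. A standard Gaussian $g\in\mathbb R^d$ has $\mathbb E|g|^{2H}\le(d+2H)^H$, so
$$\big(\mathbb E(1+2r)^{2H}\big)^{1/2}\le\Xi:=(CH\beta)^H .$$
Since $\sigma\le2\bar P$, every row of $P_\vartheta$ has $\ell_1$ norm at most $1+2r$. Hence $\|\hat V_h\|_\infty\le H(1+2r)^H$. Write $\hat V$ for the average of $\hat V_0$ over the initial state.

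**Pessimism.** Use Lemma 1 to couple $\theta_h$ with $\vartheta_h$, independently across stages, adding independent noise of covariance $\kappa^2(\Sigma_h-\Gamma_h)$. Then $e_h=\mathbb E[\vartheta_h|\theta_h]-\theta_h$ satisfies $\mathbb E\|e_h\|_{\Gamma_h^{-1}}\le\delta$.

Let $W_h=\mathbb E[\hat V_h|\Theta]$. Given $\Theta$, the block $\vartheta_h$ is independent of $\hat V_{h+1}$. Evaluating the backup at the action that is optimal for $\Theta$ gives
$$W_h(s)\ge R(x)+P_\Theta W_{h+1}(x)-2\|e_h\|_{\Gamma_h^{-1}}\|W_{h+1}\|_\infty .$$
This can be iterated because $P_\Theta$ is a proper kernel. As $e_h$ is independent of $W_{h+1}$, we obtain
$$\mathbb E_\nu V^*\le\mathbb E_{\mathsf N_m}\hat V+2\delta H^2\Xi .$$

**Estimation error.** The rows of $P_\vartheta$ sum to one. So for $\pi=\pi_\vartheta$ we have $\hat V=\bar{\mathbb E}[G\prod_{h<H}(1+z_h)]$. Since $|z_h|\le2r$, telescoping twice gives
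$$\Big|\prod_h(1+z_h)-1-\sum_hz_h\Big|\le(1+2r)^{H-2}\Big(\sum_h|z_h|\Big)^2.$$
The $z_h$ are martingale differences under $\bar P$. They satisfy $\bar{\mathbb E}\sum_hz_h^2\le r^2v(\pi)$, where $v(\pi)=\bar{\mathbb E}\sum_h\chi(x_h)\le4H$. Therefore
$$\hat V-\bar V^\pi\le Hr\sqrt{v(\pi)}+H^2(1+2r)^Hv(\pi).$$

**Summation.** By Cauchy–Schwarz, the event $r>\beta$ contributes at most $6H^3\sqrt\delta\,\Xi$ in expectation. Hence
$$\mathbb E_{\mathsf N_m}\Delta(\pi_\vartheta)\le\mathbb E_{\mathsf N_m}\Big[H\beta\sqrt{v(\pi_\vartheta)}+H^2(3\beta)^Hv(\pi_\vartheta)\Big]+8H^3\sqrt\delta\,\Xi .$$
The bracket lies in $[0,6H^3(3\beta)^H]$. Pass to $\mathsf N_\mu$ on both sides by Lemma 2, use $v(\pi)\le CI(\pi)$, and sum with (4). The theorem follows because $L\sqrt\delta\le1$ and $H^3\le C^H$. ∎

## C Technical lemmas and facts

### C.1 Proof of Lemma 1

We use Eldan's (2013) stochastic localization. It provides a Brownian motion $(\mathsf B_t)$ and adapted positive semidefinite matrices $A_t\preceq\mathbf I/t$ such that $\int_0^\infty A_t\,d\mathsf B_t$ has the law of $X$. By Klartag and Lehec (2024, Theorem 61), there is a universal $C_1$ with
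$$\mathbb P\big(\|A_t\|_{\rm op}>2\big)\le e^{-1/(C_1t)}\qquad\text{for }0<t\le\frac1{C_1\log^2(2n)} .$$

Take $t_0^{-1}=C(\log^2(2n)+\log(1/\delta))$ with $C$ large. Realize $X$ as the integral above and split it as $X=Y+Y'$, where
$$Y'=\int_0^{t_0}\mathbf 1\{\|A_t\|_{\rm op}>2\}A_t\,d\mathsf B_t .$$
By Itô's isometry,
$$\mathbb E|Y'|^2\le\int_0^{t_0}nt^{-2}e^{-1/(C_1t)}dt=C_1ne^{-1/(C_1t_0)}\le\delta^2 .$$
The quadratic variation of the other part satisfies $[Y]\preceq(4t_0+t_0^{-1})\mathbf I\preceq\kappa^2\mathbf I$.

As in Eldan and Lehec (2014), take an independent standard Gaussian $g'$ and set
$$\kappa g=Y+(\kappa^2\mathbf I-[Y])^{1/2}g'.$$
For every $y\in\mathbb R^n$,
$$\mathbb Ee^{i\langle y,\kappa g\rangle}=e^{-\kappa^2|y|^2/2}\,\mathbb Ee^{i\langle y,Y\rangle+y^\top[Y]y/2}=e^{-\kappa^2|y|^2/2},$$
because the last integrand is the limit of a bounded martingale started at one. So $g$ is standard Gaussian. Finally, $\mathbb E[\kappa g|X]-X=-\mathbb E[Y'|X]$, whose expected norm is at most $\delta$. ∎

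### C.2 Proof of Lemma 2

Let $s=\|\mu-m\|_{\Sigma^{-1}}/\kappa\le1/(C_0\sqrt\iota)$. Under either law, the log-likelihood ratio is Gaussian with mean $\pm s^2/2$ and variance $s^2$. It leaves $[-1,1]$ with probability at most $2e^{-C_0^2\iota/8}\le\delta$. Split the expectation on this event. ∎

### C.3 Proof of Lemma 3

For $\vartheta$ in the hull, each row of $P_\vartheta$ sums to one and vanishes wherever $\bar P$ does. So the $z_h$ are martingale differences under $\bar P$. The event $\{h<\tau\}$ is determined by $x_0,\dots,x_h$. Put
$$Z=\sum_{h<\tau}z_h,\qquad Q=\sum_{h<\tau}z_h^2,\qquad\text{so that}\qquad\bar{\mathbb E}Z=0,\quad\bar{\mathbb E}Z^2=\bar{\mathbb E}Q .$$
We always have $\bar{\mathbb E}[z_h^2|x_h]\le\|\vartheta-m\|^2\chi(x_h)$ and $\sum_{h<\tau}\chi(x_h)\le1$. Since $\Lambda^\pi(\vartheta)-\bar V^\pi=\bar{\mathbb E}[GZ]$, this proves the Lipschitz claim. For $\vartheta\in K$ we have $\bar{\mathbb E}Q\le q$, which proves part 3.

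Now let $\vartheta\in K$, and let $n(x)$ be the total negative mass of $P_\vartheta(\cdot|x)$. Since $(1+z)_-\le z^2/4$, the sum $N=\sum_{h<\tau}n(x_h)$ satisfies $\bar{\mathbb E}N\le q/4$. Consider the process that uses $P_\vartheta^+$ for transitions $h<\tau$ and $\bar P$ afterwards. Its likelihood ratio with respect to the mean MDP is
$$M=\prod_{h<\tau}\frac{(1+z_h)_+}{1+n(x_h)} .$$
The remainder $\xi=M-1-Z$ has mean zero. We bound its negative part in two cases.

- If $Q\le1/4$, then $\log(1+z_h)\ge z_h-z_h^2$ for all $h<\tau$. Hence $M\ge e^{Z-Q-N}\ge1+Z-Q-N$.
- If $Q>1/4$, then $-\xi\le1+|Z|\le4Q+2|Z|\sqrt Q\le5Q+Z^2$.

Thus $\bar{\mathbb E}\xi_+=\bar{\mathbb E}\xi_-\le\bar{\mathbb E}[5Q+Z^2+N]\le7q$. It follows that
$$|\bar{\mathbb E}[f\xi]|\le7q\quad\text{for every }f\in[0,1].\tag{6}$$

For $f$ as in part 1 we have $\mathbb E^+f=\bar{\mathbb E}[Mf]$. Therefore
$$|\mathbb E^+f-\bar{\mathbb E}f|\le\sqrt{q\,\bar{\mathbb E}f}+7q\le\tfrac{12}{25}\bar{\mathbb E}f,$$
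which proves part 1. In particular part 1 applies to $B$, which equals one when $\tau<H$.

The process above agrees with $P_\vartheta^+$ up to stage $\tau$. So
$$|\mathbb E^+G-\bar{\mathbb E}[MG]|\le H\,\mathbb E^+B\le\tfrac32HU .$$
By (6), $|\bar{\mathbb E}[MG]-\Lambda^\pi(\vartheta)|\le7Hq\le\frac7{25}HU$. Adding the two bounds proves part 2. ∎

### C.4 Proof of Lemma 4

Draw $\Theta\sim\nu$ and a trajectory of $\pi$. Let $\nu^h$ be the posterior after $h$ transitions. Then $\mathrm{KL}(\nu^h\|\nu)$ is a nonnegative submartingale with final expectation $I(\pi)$. By Doob's inequality it ever exceeds $1/8$ with probability at most $8I(\pi)$. While it is at most $1/8$, Pinsker's inequality gives $\mathrm{TV}(\nu^h,\nu)\le1/4$.

Fix $(x,s')$ and write $Y=P_\Theta(s'|x)$. Under $\nu$ it has mean $p=\bar P(s'|x)$ and standard deviation $\sigma$, which we may assume positive. Let $t=\sigma/(32\sqrt p)$. For any $y_0\ge0$, the set $\{0\le y<4p:|\sqrt y-\sqrt{y_0}|\le t\}$ has length at most $8t\sqrt p=\sigma/4$. Fact 1 and Markov's inequality give $\nu(|\sqrt Y-\sqrt{y_0}|>t)\ge1/2$. So, whenever $\mathrm{TV}(\nu^h,\nu)\le1/4$,
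$$\mathbb E_{\nu^h}\big(\sqrt Y-\sqrt{y_0}\big)^2\ge\frac{\sigma^2}{4096\,p}.$$

The conditional information in transition $h$ is
$$i_h=\mathbb E_{\nu^h}\mathrm{KL}\big(P_\Theta(\cdot|x_h)\,\|\,\mathbb E_{\nu^h}P_\Theta(\cdot|x_h)\big).$$
Since $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$, we get $i_h\ge\chi(x_h)/4096$ whenever $\mathrm{TV}(\nu^h,\nu)\le1/4$. As $\sum_h\mathbb Ei_h=I(\pi)$,
$$\mathbb E\Big[1\wedge\sum_h\chi(x_h)\Big]\le(8+4096)\,I(\pi).\tag{7}$$

For $\Theta\in K$, apply Lemma 3(1) to $f=25\beta^2\sum_{h<\tau}\chi(x_h)$ and to $f=B$. Their means under $\bar P$ are $25q$ and $U$. By (1), they are at most $25\beta^2$ and $25\omega\beta^2$ times $1\wedge\sum_h\chi(x_h)$, respectively. Integrating over $K$, which has $\nu(K)\ge1/2$, and using (7) proves the first two claims.

With independent stages, $\theta_h$ has the same law under $\nu^h$ as under $\nu$. So $i_h\ge\chi(x_h)/4096$ always. The trajectory has the law given by $\bar P$, and the last claim follows. ∎

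## D Lower bounds

### D.1 Proof of Theorem 3

**Common construction.** From a single initial state with reward zero, action $a$ leads to a state of reward one with probability $p(a)$, and otherwise to a state of reward zero. The final transition is known. Let $n=\lfloor(d-1)/2\rfloor$ and $\theta_0=(1,u,w)$, padded with zeros, where $u$ and $w\in[-1,1]^n$ are independent. Put
$$\eta=\frac1{8\sqrt L},\qquad\varepsilon=\frac{\eta n}{25\sqrt{2\log(32nL)}} .$$
The *decoy* actions $a\in\{\pm1\}^n$ have $p(a)=\frac12+\eta\langle a,w\rangle\in[\frac14,\frac34]$. The vector $w$ is uniform on the cube, except in (b), where it is standard Gaussian conditioned on the cube.

There are also at most $2n$ available *target* actions, which depend only on $u$. The condition $L\ge d^3$ makes all probabilities below valid. We say that the targets have *advantage* $A$ if the best of them has expected success probability $\frac12+\varepsilon A$.

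**(a)** Let $u$ be uniform on $[-1,1]$. The target has $p=\frac12+\varepsilon(b+\sqrt3u)$. The center is the posterior mean with its $u$-coordinate lowered by $b$ standard deviations. The advantage is $b$.

**(b)** Let $u_1,\dots,u_n$ be independent $\mathrm{Beta}(2,3)$ variables. Each has mode $1/3$, mean $2/5$ and Laplace variance $2/27$. The target has $p=\frac12+\varepsilon n^{-1/2}\sum_i(u_i-\frac13)$. The advantage is $\sqrt n/15$.

**(c)** Let $u$ be uniform on $[-1,1]^n$, and add a neutral state of reward $1/2$. In episode $i\le n$ only one action is available. It reaches the neutral state with probability $(1-u_i)/2$, and each of the other two states with probability $(1+u_i)/4$. Its expected reward does not depend on the parameter, so the filter does not move.

Let $\zeta_i=-1$ if the outcome is neutral and $\zeta_i=1$ otherwise. Then $\mathbb E[u_i|\zeta_i]=\zeta_i/3$. In later episodes offer the decoys and the target $p=\frac12+\varepsilon n^{-1/2}\langle\zeta,u\rangle$. The advantage is $\sqrt n/3$. In this case the rest of the proof is conditional on the first $n$ episodes.

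**(d)** Let $u$ be uniform on $\{\pm\sqrt n\,e_i\}$, so that it has mean zero and covariance $\mathbf I$. The targets have $p=\frac12\pm\varepsilon u_i$. The advantage is $\sqrt n$.

Consider the auxiliary process in which the agent always plays its best sampled decoy. This process is independent of $u$. It agrees with the real process until a target is first preferred. Along it, under $\mathcal N(\mu_\ell,\Sigma_\ell)$, every target has mean $1/2$ and standard deviation at most $\varepsilon$.

**The decoys stay uncertain.** We claim that, with probability at least $11/12$, the $w$-block of $\Sigma_\ell$ has determinant at least $32^{-n}$ for all $\ell$.

In (b), the trace of its inverse is at most $n(1+16\eta^2L)$. In (c), it is at most $n(3+\frac{16}3\eta^2L)$. The claim follows from the inequality of arithmetic and geometric means.

In (a) and (d), use independence of the coordinates and compare with the model in which $w_i$ is set to zero:
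$$I(w;\mathcal H_{L+1})\le\sum_iI(w_i;\mathcal H_{L+1}|w_{-i})\le\tfrac{16}3nL\eta^2=\tfrac n{12}.$$
By Doob's inequality, with probability at least $11/12$ the posterior of $w$ always stays within KL divergence $n$ of its prior. Its entropy is then at least $n(\log2-1)$. The Gaussian entropy bound gives determinant at least $(2/(\pi e^3))^n\ge32^{-n}$.

**No target is played.** Let $\hat w$ be the sampled $w$-block. The best sampled decoy has value $\frac12+\eta\|\hat w\|_1$. When the determinant bound holds, multiplying the volume of an $\ell_1$ ball by the maximum Gaussian density gives
$$\mathbb P\Big(\|\hat w\|_1\le\frac{\kappa_\ell n}{25}\ \Big|\ \mathcal H_\ell,\kappa_\ell\Big)\le\Big(\frac{2e}{25}\sqrt{\frac{32}{2\pi}}\Big)^n\le2^{-n}\le\frac1{16L}.$$
By the choice of $\varepsilon$, some sampled target exceeds $\frac12+\kappa_\ell\eta n/25$ with probability at most $1/(16L)$. Both estimates hold for every $\kappa_\ell>0$.

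So, on an event of probability at least $1/2$ that is independent of $u$, no target is ever played. Regret is nonnegative, and a decoy earns at most $\frac12+\eta n$. Hence
$$\mathfrak{BR}(L)\ge\tfrac12(L-n)(\varepsilon A-\eta n).$$
The conditions $b\ge C\sqrt{\log L}$ and $L\le e^{cd}$ ensure $\eta n\le\varepsilon A/2$. The four bounds follow. ∎

### D.2 The minimax rate persists for log-concave priors

**Proposition 1.** *For $d\ge2$, $H\ge4$ and $L\ge d^2H$, there is an instance with a log-concave prior and independent stages on which every algorithm has $\mathfrak{BR}(L)\ge c\,dH\sqrt T$.*

*Proof.* We use the instance of Zhou et al. (2021) with a continuous prior. The agent starts in a waiting state of reward zero. At stage $h$, action $a\in\{\pm1\}^{d-1}$ moves it to an absorbing state of reward one with probability $1/H+\eta\langle a,w_h\rangle$. Here $\eta=1/(4\sqrt{HL})$, and the $w_h$ are independent and uniform on $[-1,1]^{d-1}$.

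These probabilities lie in $[\frac1{2H},\frac3{2H}]$. So, for every parameter and policy, the agent is still waiting at any given stage with probability at least $1/7$. For $h<H/2$, the optimal values of the two states at stage $h+1$ differ by at least $H/28$. By the performance difference identity, the regret of an episode is at least
$$cH\eta\sum_{h<H/2}\sum_i\mathbb E\big[|w_{h,i}|\,\mathbf 1\{a_{h,i}\ne\operatorname{sign}w_{h,i}\}\big],$$
where $a_h$ is the action planned for the waiting state at stage $h$.

Flipping the sign of $w_{h,i}$ changes the law of the history by at most $10HL\eta^2=5/8$ in KL divergence. By Pinsker's inequality, the error probability averaged over the two signs is at least $1/5$. Summing over episodes gives $cLH^2d\eta\ge c\,dH\sqrt T$. ∎

### D.3 Some inflation is necessary

Run plain G-PSRL with exact moments and a fixed inflation $\kappa$. Put $t=2+2\kappa\sqrt{\log(2L)}$, and let $u$ be a standard exponential variable conditioned on $[0,2t]$. Its mean is at most $1$ and its variance at most $2$. Offer two actions, with success probabilities $\frac12$ and $\frac12+\frac{u-t}{4t}$.

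Until it is first played, the second action is chosen with probability at most $e^{-(t-1)^2/(4\kappa^2)}\le1/(2L)$ per episode. So, independently of $u$, it is never played with probability at least $1/2$. The regret is therefore at least
$$\frac L2\cdot\frac{\mathbb E(u-t)_+}{4t}\ge\frac{cLe^{-t}}t .$$
For constant $\kappa$ this is $L^{1-o(1)}$. Regret $\widetilde{\mathcal O}(\sqrt L)$ thus requires a fixed inflation $\kappa\ge c\sqrt{\log L}$, which is the dependence on $L$ used in Theorems 1 and 2.
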